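# Dimension Thresholds for Convex Outer Approximations of Sign-Perturbed Sums Regions in Stable Closed-Loop State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-variate, instrumental variable version of Sign-Perturbed Sums (MIV-SPS) gives exact confidence regions for state-space matrices, but its outer ellipsoid has been observed to overcover as the dimension grows. The paper determines how much of this loss can be avoided. We study uniformly stable, stationary closed loops with i.i.d. subgaussian signals, symmetric noise and uniformly strong instruments, at a fixed confidence level above 1/2. The regressor dimension $d$ and the sample size $n$ satisfy $(\log n)^2\ll d\ll n$. Let $\nu$ be the effective rank of the noise covariance and $m$ the number of sums. We derive the limiting coverage of the semidefinite programming ellipsoid, which is nominal if and only if $n\gg d^2\nu$, whatever $m$ is. A convex set containing the MIV-SPS region can have nominal limiting coverage if and only if $nm\gg d^{3/2}\nu^{1/2}$. Far below this scale, every such set covers with probability tending to one. For fixed $m$, a new closed-form outer ellipsoid attains the threshold. When $\nu\asymp d$, it lowers the required sample size from cubic to quadratic in the dimension.

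*Keywords:* closed-loop identification, Sign-Perturbed Sums, instrumental variables, outer approximation, lower bounds

## 1. Introduction

A model identified from data can be used in robust control only together with a description of its uncertainty. This description should have a *guaranteed* probability of containing the true system, and it should be *convex*, so that one can optimize over it. This paper studies the cost of the second requirement.

The Sign-Perturbed Sums (SPS) method [1] builds confidence regions with *exact* coverage for any sample size, assuming independent and symmetric noises. These regions are generally nonconvex, so they are enclosed in an *ellipsoidal outer approximation* (EOA), computed by semidefinite programming (SDP). Instrumental variables were added in [2]. Szentpéteri and Csáji [3] extended the construction to *closed-loop state-space* models through matrix-variate regression, under the name MIV-SPS.

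The experiments of [3] show a marked dimension effect. With 500 observations and nominal level 0.9, the coverage of the EOA rises from 0.926 to 0.996 as the state dimension goes from one to four. This could be due to the radius, to the prescribed shape of the ellipsoid, or to convexity itself.

The existing theory does not separate these causes. The asymptotic shape of SPS regions is known in *fixed dimension* [4, 5]. Finite-sample *size* bounds are available for scalar-output regression with exogenous regressors: for the region [6], for its EOA [7], and for a ridge variant [8]. They show that the EOA shrinks at the optimal rate in $n$. In high dimension, however, two ellipsoids whose radii have ratio tending to one can have very different coverage. Closest to our question, Zinovev [9] proved that an outer approximation of the sign-flip region for a *mean* has nominal limiting coverage, in fixed dimension and, for the maximum norm, in growing dimension. We know of no earlier coverage law for the regression EOA in growing dimension, and of no lower bound covering all convex outer approximations.

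Our asymptotic results assume uniformly stable stationary dynamics, i.i.d. subgaussian signals, symmetric noise, strong instruments and $(\log n)^2\ll d\ll n$ (A1–A4 below). The *main contributions* are:

1. The *limiting coverage* of the EOA of [3] is derived. It is nominal if and only if $n\gg d^2\nu$. For a fixed number $m$ of sums, even the best possible radius has this threshold.
2. A *lower bound* is proved for all convex outer approximations. Their threshold is $nm\asymp d^{3/2}\nu^{1/2}$. For fixed $m$, their smallest limiting coverage is found exactly.
3. A *closed-form ellipsoid* is constructed which keeps the finite-sample guarantee of [3] and, for fixed $m$, attains the optimal threshold.

Section 2 gives the setting and Section 3 recalls MIV-SPS. Section 4 states the coverage laws and the lower bound. Section 5 presents the new ellipsoid, Section 6 compares the theory with the experiments of [3], and Section 7 concludes. The proofs are in the appendices.

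## 2. Problem Setting

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for their inner products, and $\|\cdot\|$ for the spectral norm. The notation $a_n\ll b_n$ means $a_n/b_n\to0$.

### 2.1. Closed-Loop State-Space Model

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=Fx_k+Gr_k,$$

with observed state $x_k\in\mathbb R^{d_x}$ and reference $r_k\in\mathbb R^{d_r}$. The regressor $\varphi_k\in\mathbb R^d$ is $(x_k,u_k)$ in direct identification and $(x_k,r_k)$ in indirect identification. Stacking $x_{k+1}^{\mathrm T}$, $\varphi_k^{\mathrm T}$ and $w_k^{\mathrm T}$ for $k=0,\dots,n-1$ gives

$$Y=\Phi\Theta^*+W,\qquad \Theta^*\in\mathbb R^{d\times d_x}.$$

The instruments $\psi_k\in\mathbb R^d$ form the rows of $\Psi$.

### 2.2. Core Assumptions

The system and its dimensions may depend on $n$. The constant $L$ below does not.

**A1.** *We have $w_k=\Sigma^{1/2}e_k$ with $0<\|\Sigma\|\le L$, and $d_r\le Ld$. The sequences $\{e_k\}$ and $\{r_k\}$ are i.i.d., independent of each other, and have identity covariances. Their moment generating functions are at most $\exp(L|a|^2)$ at every $a$. The vectors $e_k$ and $-e_k$ have the same law.*

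As in [3], the components of the noise may be dependent.

**A2.** *There are deterministic matrices $J_l,J'_l,J''_l$, whose spectral norms have total sum at most $L$, such that*

$$\psi_k=\sum_{l\ge0}J_lr_{k-l},\qquad \varphi_k=\sum_{l\ge0}J'_lr_{k-l}+\sum_{l\ge1}J''_lw_{k-l}.$$

This holds in stationary operation if $\|B\|$, $\|F\|$, $\|G\|$ and $\sum_l\|(A+BF)^l\|$ are bounded, and the instruments are references passed through a uniformly stable auxiliary model.

**A3.** *The matrix $\Psi^{\mathrm T}\Phi$ is almost surely invertible, and $V\doteq\mathbb E[\psi_0\varphi_0^{\mathrm T}]$ satisfies $\|V^{-1}\|\le L$.*

**A4.** *As $n\to\infty$, we have $(\log n)^2\ll d\ll n$.*

Let $P\doteq\mathbb E[\psi_0\psi_0^{\mathrm T}]$. Apart from its dimensions, the system enters the results through two numbers:

$$\nu\doteq\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2},\qquad \kappa\doteq\frac1{d^2}\,\mathbb E\Big[|P^{-1/2}\psi_0|^2\,|P^{1/2}V^{-\mathrm T}\varphi_0|^2\Big].$$

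Here $\nu\in[1,d_x]$ is the *effective rank* of the noise. The number $\kappa$ measures the *inefficiency of the instruments*. It is at least one and is bounded in terms of $L$.

For an example in every dimension, take $B=\Sigma=I$ and $G=(1-\varepsilon)I$ with fixed $\varepsilon\in[0,1)$. Let $A$ and $F$ be fixed multiples of $I$ with $\|A+F\|<1$. Use Gaussian signals and $\psi_k=(\bar x_k,r_k)$, where $\bar x_k$ is the noise-free closed-loop state. Then $\nu=d_x=d/2$ and $\kappa=1+\frac12(1-\varepsilon)^{-2}+2/d$.

## 3. The MIV-SPS Region and Its Outer Ellipsoid

Fix a rational level $p\in(1/2,1)$ and integers $m>q>0$, possibly depending on $n$, with $p=1-q/m$. Put $M\doteq m-1$. Let $\omega(y)$ denote the $q$th largest coordinate of $y\in\mathbb R^M$.

Let $\Lambda_0=I$, and let $\Lambda_1,\dots,\Lambda_M$ be diagonal matrices of i.i.d. random signs $\alpha_{i,k}$, independent of the data. Up to a common factor, the sums of [3] are

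$$S_i(\Theta)\doteq\bar\Psi^{\mathrm T}\Lambda_i(Y-\Phi\Theta),\qquad \bar\Psi\doteq\Psi(\Psi^{\mathrm T}\Psi)^{-1/2}.$$

The region $\Upsilon_n$ consists of those $\Theta$ for which at least $q$ of $|S_1(\Theta)|,\dots,|S_M(\Theta)|$ exceed $|S_0(\Theta)|$, with ties broken at random. By [3, Theorem 1], $\mathbb P(\Theta^*\in\Upsilon_n)=p$ whenever the $w_k$ are independent and symmetric, $\Psi$ is independent of $W$, and $\Psi^{\mathrm T}\Phi$ is almost surely invertible.

We identify $\Theta$ with the affine coordinate $Z\doteq S_0(\Theta)$. The origin is then the estimate $\hat\Theta\doteq(\Psi^{\mathrm T}\Phi)^{-1}\Psi^{\mathrm T}Y$. We have $S_i(\Theta)=\eta_i+K_iZ$, where

$$\eta_i\doteq S_i(\hat\Theta),\qquad K_i\doteq\bar\Psi^{\mathrm T}\Lambda_i\Phi\,(\bar\Psi^{\mathrm T}\Phi)^{-1}.$$

Put $f_i(Z)\doteq|Z|^2-|\eta_i+K_iZ|^2$. A point belongs to $\Upsilon_n$ if $q$ of the $f_i$ are negative there, and only if $q$ of them are nonpositive.

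The EOA of [3] is

$$\hat\Upsilon_n\doteq\{Z:|Z|^2\le\omega(\gamma)\},$$

where $\gamma_i$ is the value of the SDP dual of $\sup\{|Z|^2:f_i(Z)\le0\}$. Only weak duality is used in [3]. As in [1], the S-lemma [10, Appendix B], here applied to the vectorization of $Z$, shows that there is no duality gap if the constraint is strictly feasible. This is the case when $\eta_i\ne0$.

We also consider the smallest ellipsoid $\Upsilon_n^\circ$ of the form $\{|Z|^2\le r\}$ that contains $\Upsilon_n$, and the convex hull $\operatorname{conv}\Upsilon_n$. Thus

$$\Upsilon_n\subseteq\operatorname{conv}\Upsilon_n\subseteq\Upsilon^\circ_n\subseteq\hat\Upsilon_n.$$

A sequence of sets is *asymptotically exact* if its coverage probability tends to $p$.

## 4. Theoretical Limits of Outer Approximation

### 4.1. Intuitive Idea

Define

$$T\doteq d\operatorname{tr}\Sigma,\qquad \sigma^2\doteq2d\operatorname{tr}\Sigma^2,\qquad s^2\doteq\kappa Td/n.$$

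The squared norm of the true $Z$ is close to $T$, and the comparisons made by SPS are decided on the scale $\sigma$. Each set $\{f_i\le0\}$ is nearly a ball of radius $\sqrt T$, displaced from the origin by about $s$. The displacements are nearly orthogonal.

Enclosing one such ball in a ball around the origin adds $2s\sqrt T$ to the squared radius. Filling the gaps between the balls adds only an amount of order $s^2$, and less when $m$ is large. The relevant ratios are therefore

$$\beta_n\doteq\frac{2s\sqrt T}{\sigma}=\sqrt{\frac{2\kappa d^2\nu}{n}},\qquad \tau_n\doteq\frac{s^2}{\sigma}=\frac{\kappa\,d^{3/2}\nu^{1/2}}{\sqrt2\,n}.$$

Below, $\zeta_0,\dots,\zeta_M$ are independent standard normal variables and $\zeta=(\zeta_1,\dots,\zeta_M)$. Their distribution function is $\mathsf N$, and $t_p\doteq\mathsf N^{-1}(p)$.

### 4.2. Coverage of the SDP Ellipsoid

**Theorem 1.** *Assume A1–A4 and $\beta_n\to\beta\in[0,\infty]$. If $m$ is fixed, then*

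$$\mathbb P(\Theta^*\in\hat\Upsilon_n)\to\mathbb P\big(\zeta_0\le\omega(\zeta)+\beta\big),$$

$$\mathbb P(\Theta^*\in\Upsilon^\circ_n)\to\mathbb P\Big(\zeta_0\le\max_{|t|\le1}\omega(\zeta+\beta t)\Big).$$

*If $m\to\infty$, at any rate, then*

$$\mathbb P(\Theta^*\in\hat\Upsilon_n)\to\mathsf N(t_p+\beta).\tag{1}$$

*Each limit equals $p$ if $\beta=0$, exceeds $p$ if $\beta>0$, and is read as $1$ if $\beta=\infty$.*

The proof is in Appendix B. The EOA is thus asymptotically exact if and only if $n\gg d^2\nu$. More perturbations do not change this threshold. For fixed $m$, neither does a better radius.

### 4.3. Lower Bound for All Convex Sets

Every convex outer approximation contains $\operatorname{conv}\Upsilon_n$, so the coverage of the hull is the smallest that any of them can have. For $\tau>0$ and $y\in\mathbb R^M$, let

$$h_\tau(y)\doteq\sup_U\ \mathbb E\Big[\omega(y+U)-\frac{|U|^2}{4\tau}\Big],$$

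where $U$ ranges over zero-mean random vectors with finitely many values. Set $h_0\doteq\omega$. Up to signs, $h_\tau$ is the proximal hull of $\omega$, a standard object of variational analysis [11].

**Theorem 2.** *Assume A1–A4, let $m$ be fixed, and let $\tau_n\to\tau\in[0,\infty]$. Then*

$$\mathbb P(\Theta^*\in\operatorname{conv}\Upsilon_n)\to\mathbb P\big(\zeta_0\le h_\tau(\zeta)\big).$$

*The limit equals $p$ if $\tau=0$, exceeds $p$ if $\tau>0$, and is read as $1$ if $\tau=\infty$.*

Unlike the EOA, the hull benefits from additional perturbations.

**Theorem 3.** *Assume A1–A4, and let $m$ depend on $n$ arbitrarily. Then $\operatorname{conv}\Upsilon_n$ is asymptotically exact if and only if*

$$nm\gg d^{3/2}\nu^{1/2}.$$

*If $nm\ll d^{3/2}\nu^{1/2}$, then, with probability tending to one, every convex set containing $\Upsilon_n$ contains $\Theta^*$.*

The proofs are in Appendices C and D. When $\nu\asymp d_x\asymp d$, the condition says that *the number $nM$ of random signs must far exceed the number $dd_x$ of unknown parameters*. The bound holds regardless of computational cost, even for a convex set chosen with knowledge of $\Theta^*$. It does not concern convex confidence regions that do not contain $\Upsilon_n$.

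## 5. An Ellipsoid with the Optimal Threshold

The displacements of Section 4.1 span at most $M$ of the $dd_x$ directions, yet the EOA enlarges the ball in all directions. Algorithm 1 instead stretches it along the displacements.

> **Algorithm 1.** Low-Rank Corrected Outer Ellipsoid
>
> 1. Compute $\hat\Theta$ and set $\lambda\doteq\min\{1/2,\ d/\sqrt n\}$.
> 2. For $i=1,\dots,M$, compute $\eta_i$, $K_i$ and $c_i\doteq K_i^{\mathrm T}\eta_i$.
> 3. Let $\Pi$ be the orthogonal projection of $\mathbb R^{d\times d_x}$ onto the span of $c_1,\dots,c_M$.
> 4. If $\|K_i\|\ge1$, set $\tilde\gamma_i\doteq\infty$. Otherwise set
> $$\tilde\gamma_i\doteq|\eta_i|^2+\frac{|c_i|^2}{\lambda}+\frac{\|K_i\|^2|\eta_i|^2}{(1-\|K_i\|)^2}.$$
> 5. Return $\tilde\Upsilon_n\doteq\{\Theta:\ |S_0(\Theta)|^2-\lambda|\Pi S_0(\Theta)|^2\le\omega(\tilde\gamma)\}$.

The algorithm solves no SDP and needs no knowledge of $\Sigma$, $\kappa$ or $L$.

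**Theorem 4.** *Whenever $\Psi^{\mathrm T}\Phi$ is invertible, $\Upsilon_n\subseteq\tilde\Upsilon_n$. If A1–A4 hold and $m$ is fixed, then $\tilde\Upsilon_n$ is asymptotically exact if and only if $n\gg d^{3/2}\nu^{1/2}$. Under the same assumptions, on either side of this threshold,*

$$\log\frac{\operatorname{vol}\hat\Upsilon_n}{\operatorname{vol}\tilde\Upsilon_n}=(1+o_P(1))\,dd_x\sqrt{\kappa d/n}.$$

The proof is in Appendix E. The inclusion gives coverage at least $p$ for every sample size, under the distribution-free assumptions of [3]. For fixed $m$ and under A1–A4, the new ellipsoid is asymptotically exact whenever any convex outer approximation is. The correction is intended for $dd_x$ well above $m$. If the $c_i$ span the whole space, it gives no improvement.

## 6. Comparison with Reported Experiments

Table 2 of [3] gives the empirical coverage of the EOA for standard normal noise, with $p=0.9$, $n=500$ and $d=2d_x$, from 500 runs. We compare it with (1), using $\nu=d_x$ and $\kappa=1$. This $\kappa$ is the large-$d$ value for ideal instruments and a high signal-to-noise ratio.

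| $d_x$ | $\beta_n$ | $\mathsf N(t_p+\beta_n)$ | Reported in [3] |
|---|---|---|---|
| 1 | 0.126 | 0.920 | 0.926 |
| 2 | 0.358 | 0.949 | 0.946 |
| 3 | 0.657 | 0.974 | 0.978 |
| 4 | 1.012 | 0.989 | 0.996 |

No parameter was fitted, and every difference is within two Monte Carlo standard errors. The comparison is only an illustration, since the dimensions are small, $m$ is not reported in [3], and the instrument filters there are estimated from the data.

In the example of Section 2.2, $\kappa$ increases with the exploitation parameter $\varepsilon$. Theorem 1 therefore also agrees with the observation in [3] that exploitation makes the EOA more conservative.

## 7. Conclusions

The paper located the sample sizes at which outer approximations of MIV-SPS stop being conservative, under A1–A4. For $\nu\asymp d$, the SDP ellipsoid needs $n\gg d^3$, while the best convex outer approximation needs $nm\gg d^2$. For fixed $m$, a closed-form ellipsoid attains the latter threshold. For growing $m$, we showed that the convex hull attains it. Finding an efficiently computable set that does so remains open.

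## References

[1] B. Cs. Csáji, M. C. Campi, E. Weyer, Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models, *IEEE Trans. Signal Process.* 63 (2015).

[2] V. Volpe, B. Cs. Csáji, A. Carè, E. Weyer, M. C. Campi, Sign-Perturbed Sums (SPS) with instrumental variables for the identification of ARX systems, arXiv:1509.04774.

[3] Sz. Szentpéteri, B. Cs. Csáji, Non-asymptotic state-space identification of closed-loop stochastic linear systems using instrumental variables, arXiv:2301.12537.

[4] E. Weyer, M. C. Campi, B. Cs. Csáji, Asymptotic properties of SPS confidence regions, *Automatica* 82 (2017).

[5] A. Carè, E. Weyer, B. Cs. Csáji, M. C. Campi, Signed-Perturbed Sums estimation of ARX systems: Exact coverage and strong consistency, arXiv:2402.11528.

[6] Sz. Szentpéteri, B. Cs. Csáji, Sample complexity of the Sign-Perturbed Sums method, arXiv:2409.01243.

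[7] Sz. Szentpéteri, B. Cs. Csáji, Finite sample analysis of distribution-free confidence ellipsoids for linear regression, arXiv:2409.08801.

[8] Sz. Szentpéteri, B. Cs. Csáji, Distribution-free confidence ellipsoids for ridge regression with PAC bounds, arXiv:2601.13436.

[9] R. Zinovev, Confidence regions for a mean from sign-flipped residuals, arXiv:2611.40514.

[10] S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[11] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[12] D. Hsu, S. M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, *Electron. Commun. Probab.* 17 (2012).

[13] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[14] P. de Jong, A central limit theorem for generalized quadratic forms, *Probab. Theory Related Fields* 75 (1987).

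[15] S. Chatterjee, A new method of normal approximation, *Ann. Probab.* 36 (2008).

[16] A. Mikusheva, L. Sun, Inference with many weak instruments, *Rev. Econ. Stud.* 89 (2022).

[17] G. Lugosi, S. Mendelson, Sub-Gaussian estimators of the mean of a random vector, *Ann. Statist.* 47 (2019).

## Appendix A. Auxiliary Results

Constants $C$ depend only on $L$. We write $X\prec a$ if $(\mathbb E|X|^j)^{1/j}\le C_ja$ for every $j\ge1$, uniformly in large $n$ and in the time indices. By Hölder's inequality, such bounds can be multiplied. The symbol $\mathbb E_\alpha$ denotes expectation given the data. The Bernstein, Efron–Stein, symmetrization and contraction inequalities are used in their standard forms [13].

Put $\rho\doteq d/n$ and $\ell\doteq\operatorname{tr}\Sigma+\|\Sigma\|\log n$. By A4 and $\sigma\ge\sqrt d\,\|\Sigma\|$,

$$\ell/\sigma\le\sqrt{\nu/d}+o(1)=O(1),\qquad \sigma=o(T).\tag{2}$$

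**Normalization.** The Cauchy–Schwarz inequality gives $|V^{\mathrm T}a|^2\le C\,a^{\mathrm T}Pa$, so $\|P^{-1}\|\le C$. Replace $\psi_k$ by $P^{-1/2}\psi_k$ and $\varphi_k$ by $P^{1/2}V^{-\mathrm T}\varphi_k$. This multiplies all $S_i$ by one orthogonal matrix and reparametrizes $\Theta$ linearly. Coverage events and volume ratios are unchanged, and A2 still holds with another constant. Hence we assume $P=V=I$.

If $\mathbb E\exp(a^{\mathrm T}z)\le\exp(c|a|^2/2)$ for all $a$, then [12] gives, for every matrix $J$ and $t>0$,

$$\mathbb P\big(|Jz|^2>c\,(2|J|^2+3\|J\|^2t)\big)\le e^{-t}.\tag{3}$$

With a union bound, this yields

$$\max_k\big(|\psi_k|^2+|\varphi_k|^2\big)\prec d,\qquad |w_k|^2\prec\operatorname{tr}\Sigma,\qquad \max_k|w_k|^2\prec\ell.\tag{4}$$

In particular $\kappa\le C$, while $\kappa\ge d^{-2}(\mathbb E\,\psi_0^{\mathrm T}\varphi_0)^2=1$. Thus $s^2\asymp\rho T=o(T)$.

**Lemma 1.** *Let $P_n\doteq\Psi^{\mathrm T}\Psi/n$, $V_n\doteq\Psi^{\mathrm T}\Phi/n$ and $Q\doteq\Psi^{\mathrm T}\Lambda_1\Phi/n$. Then*

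$$\|P_n-I\|+\|V_n-I\|+\|Q\|\prec\sqrt\rho,\qquad \|\Phi\|^2\prec n,\qquad \|K_1\|=O_P(\sqrt\rho).$$

*Proof.* Let $z_k=(r_k,e_k)$, which has dimension at most $Cd$. For lags $l,l'$ and deterministic signs $\alpha_k$, consider

$$\frac1n\sum_k\alpha_k\big(z_{k-l}z_{k-l'}^{\mathrm T}-\mathbb E\,z_{k-l}z_{k-l'}^{\mathrm T}\big).$$

If $l=l'$, the terms are independent. Otherwise, split them by the parity of $\lfloor k/|l-l'|\rfloor$. The terms within each class are then independent. Tested against two unit vectors, they are subexponential with a bounded constant.

Bernstein's inequality and a union bound over two $1/4$-nets show that the spectral norm exceeds $t$ with probability at most $\exp(Cd-n\min\{t,t^2\}/C)$. So it is $\prec\sqrt\rho$, uniformly in the lags and signs.

Summing over the lags with A2 and Minkowski's inequality gives the same bound for $P_n-I$, $V_n-I$, $\Phi^{\mathrm T}\Phi/n-\mathbb E\varphi_0\varphi_0^{\mathrm T}$ and $Q-(\operatorname{tr}\Lambda_1/n)I$. Finally, $\operatorname{tr}\Lambda_1/n\prec n^{-1/2}$ and $K_1=P_n^{-1/2}QV_n^{-1}P_n^{1/2}$. ∎

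Let $H\doteq\bar\Psi\bar\Psi^{\mathrm T}$. It is a projection of rank $d$ that depends only on the references, and $\sum_lH_{kl}^2=H_{kk}=\psi_k^{\mathrm T}P_n^{-1}\psi_k/n$. Define

$$\xi_i\doteq S_i(\Theta^*)=\bar\Psi^{\mathrm T}\Lambda_iW,\qquad \mu\doteq\sum_kH_{kk}|w_k|^2,\qquad g_i\doteq\frac{|\xi_i|^2-\mu}{\sigma},$$

and $g\doteq(g_1,\dots,g_M)$. The true parameter has coordinate $Z=\xi_0$. Limit theorems like the next one are familiar from inference with many instruments [16].

**Lemma 2.** *For each fixed $j$, the vector $(g_0,\dots,g_j)$ converges in law to a standard normal vector. Moreover, $|\xi_i|^2=(1+o_P(1))T$ for each fixed $i$.*

*Proof.* We use the following theorem ([14]; see also [15, Section 3.1]). Suppose that $\Gamma$ is symmetric with zero diagonal, $\operatorname{tr}\Gamma^4/(\operatorname{tr}\Gamma^2)^2\to0$, and $\epsilon$ is a vector of independent random signs. Then $\epsilon^{\mathrm T}\Gamma\epsilon/(2\operatorname{tr}\Gamma^2)^{1/2}$ is asymptotically standard normal.

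As in [3, Lemma 4], write $w_k=\epsilon_k\tilde w_k$, where the random signs $\epsilon_k$ are independent of $\{\tilde w_k\}$, which has the law of $\{w_k\}$. Set $\Gamma_{kl}=H_{kl}\tilde w_k^{\mathrm T}\tilde w_l$ for $k\ne l$, and $\Gamma_{kk}=0$. Given $\Psi$ and $\{\tilde w_k\}$, the variables $\sigma g_0,\dots,\sigma g_j$ are independent copies of $\epsilon^{\mathrm T}\Gamma\epsilon$.

Take the following moments given $\Psi$. For $k\ne l$, A1 and (3) give

$$\mathbb E(w_k^{\mathrm T}w_l)^2=\operatorname{tr}\Sigma^2,\qquad \mathbb E(w_k^{\mathrm T}w_l)^4\le C(\operatorname{tr}\Sigma^2)^2.$$

Hence $\operatorname{tr}\Gamma^2$ has mean $(d-\sum_kH_{kk}^2)\operatorname{tr}\Sigma^2$. Only pairs sharing an index contribute to its variance, which is therefore at most $C(\operatorname{tr}\Sigma^2)^2\sum_kH_{kk}^2$. Since $\sum_kH_{kk}^2\le d\max_kH_{kk}=o_P(d)$, we obtain $2\operatorname{tr}\Gamma^2=(1+o_P(1))\sigma^2$.

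Expand $\operatorname{tr}\Gamma^4$ over closed walks of length four, weighted by products of entries of $H'\doteq H-\operatorname{diag}H$. The total weight is $\operatorname{tr}H'^4\le\|H'\|^2|H'|^2\le d$.

- Walks with a repeated vertex have nonnegative weights, of total at most $2\sum_kH_{kk}^2\le2d$. Their noise factors have mean at most $C(\operatorname{tr}\Sigma^2)^2$.
- Walks with four distinct vertices therefore have total weight at most $d$. Their noise factors all have mean $\operatorname{tr}\Sigma^4$.

Thus $\mathbb E\operatorname{tr}\Gamma^4\le C\sigma^4/d$. The cited theorem, applied conditionally along almost surely convergent subsequences, proves the first claim. The second follows from $\mathbb E\mu=T$, $\operatorname{Var}\mu\le CT^2/d$ and (2). ∎

If $m\to\infty$, then for every $t$,

$$\frac1M\#\{i\ge1:g_i\le t\}\to\mathsf N(t)\quad\text{in probability}.\tag{5}$$

Indeed, by exchangeability, the first two moments of the left side are determined by the law of $(g_1,g_2)$.

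Define $b_i\doteq K_i^{\mathrm T}\xi_i$ for $i\ge1$. Since $\xi_i=\eta_i+K_i\xi_0$, we have the identity

$$f_i(\xi_0+X)=\sigma(g_0-g_i)+2\langle\xi_0-b_i,X\rangle+|X|^2-|K_iX|^2.\tag{6}$$

Given the data, the $b_i$ are i.i.d. Let $\bar b$ be their conditional mean and $\mathcal C$ their conditional covariance operator on $\mathbb R^{d\times d_x}$. The next lemma handles the dependence between regressors and noise.

**Lemma 3.** *We have*

$$|\bar b|=O_P(\rho\sqrt T),\qquad \|\mathcal C\|=O_P(\rho\ell),\qquad \mathbb E_\alpha\big||b_1|^2-s^2\big|=o_P(s^2).$$

*In particular, $|\bar b|^2+\|\mathcal C\|=o_P(s^2)$, $\|\mathcal C\|=o_P(\sigma)$ and $\operatorname{tr}\mathcal C=O_P(s^2)$.*

*Proof.* Write $\Lambda=\Lambda_1$ and $\alpha_k=\alpha_{1,k}$. Then $b_1=P_n^{1/2}V_n^{-\mathrm T}b$, where

$$b\doteq\frac1{\sqrt n}\Phi^{\mathrm T}\Lambda H\Lambda W=\frac1{\sqrt n}\sum_{k,l}\alpha_k\alpha_lH_{kl}\,\varphi_kw_l^{\mathrm T}.$$

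The prefactor depends only on the data and is $I+o_P(1)$ in spectral norm. It suffices to prove the claims for $b$.

Within this proof, set $H=0$ when $\|P_n-I\|>1/2$. This event depends only on the references and has probability $o(1)$. Then (4) and Lemma 1 give

$$\max_kH_{kk}\prec\rho,\qquad \|H\Lambda\Phi\|^2\le2n\|Q\|^2\prec d.$$

Let $\hat w_k$ and $\hat\varphi_k$ be the rows of $H\Lambda W$ and $H\Lambda\Phi$. Apply (3) given the references and signs, with $c=2LH_{kk}$, and use $|\hat\varphi_k|^2\le H_{kk}\|H\Lambda\Phi\|^2$. This yields

$$|\hat w_k|^2\prec\rho\operatorname{tr}\Sigma,\qquad \max_k|\hat w_k|^2\prec\rho\ell,\qquad |\hat\varphi_k|^2\prec\rho d.$$

Consequently $|b|^2\le n^{-1}\|H\Lambda\Phi\|^2\sum_k|\hat w_k|^2\prec s^2$.

*Step 1: the mean.* We have $\mathbb E_\alpha b=n^{-1/2}\sum_kH_{kk}\varphi_kw_k^{\mathrm T}$. By A2, the terms are martingale differences for the filtration generated by all references and the noises up to time $k$. Hence $\mathbb E|\mathbb E_\alpha b|^2\le C\rho^2T$.

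*Step 2: the covariance.* As a multilinear function of the signs, $b$ has the following coefficient at $\alpha_k$:

$$D_k=n^{-1/2}\big[\varphi_k(\hat w_k-2\alpha_kH_{kk}w_k)^{\mathrm T}+\hat\varphi_kw_k^{\mathrm T}\big].$$

Thus $|D_k|^2\prec s^2/n$. Also, $\Omega\doteq\sup_{|X|=1}\sum_k\langle X,D_k\rangle^2$ satisfies

$$\Omega\le\frac2n\Big(\|\Phi\|^2\max_k|\hat w_k-2\alpha_kH_{kk}w_k|^2+\|H\Lambda\Phi\|^2\max_k|w_k|^2\Big)\prec\rho\ell.$$

The Efron–Stein inequality gives $\operatorname{Var}_\alpha\langle X,b\rangle\le|X|^2\,\mathbb E_\alpha\Omega$ for all $X$. This proves the covariance bound.

*Step 3: concentration of the norm.* Flipping $\alpha_k$ changes $|b|^2$ by at most $4|\langle b,D_k\rangle|+4|D_k|^2$. By the Efron–Stein inequality and (2),

$$\mathbb E\operatorname{Var}_\alpha|b|^2\le C\,\mathbb E\Big[\Omega|b|^2+\sum_k|D_k|^4\Big]\le C(\rho\ell s^2+s^4/n)=o(s^4).$$

*Step 4: the value of the norm.* It remains to show that $\mathbb E_\alpha|b|^2=(1+o_P(1))s^2$. The products $\alpha_k\alpha_l$ with $l<k$ are orthonormal, so

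$$\mathbb E_\alpha|b|^2=|\mathbb E_\alpha b|^2+\frac2n\sum_k\sum_{l<k}H_{kl}^2(\varphi_k^{\mathrm T}\varphi_l)(w_k^{\mathrm T}w_l)+\frac1n\sum_k|\varphi_k|^2\sum_{l\ne k}H_{kl}^2|w_l|^2.$$

The first term is $o_P(s^2)$ by Step 1. The second is a sum over $k$ of martingale differences, each $\prec\rho d\ell/n$. Since $d\ell\le T(1+\log n)$, it is $O_P(s^2\log n/\sqrt n)$.

In the third term, given the references, the inner sum has mean $(H_{kk}-H_{kk}^2)\operatorname{tr}\Sigma$. Its variance is at most $C(\operatorname{tr}\Sigma)^2\sum_lH_{kl}^4\le C(\operatorname{tr}\Sigma)^2\max_lH_{ll}^3$. Replacing it by $H_{kk}\operatorname{tr}\Sigma$ therefore changes the third term by $O(\rho^{3/2}T)$ in $L^1$. Moreover, $H_{kk}=(1+o_P(1))|\psi_k|^2/n$ uniformly in $k$. So it suffices to prove

$$\frac1n\sum_k|\psi_k|^2|\varphi_k|^2=\kappa d^2+o_P(d^2).$$

The left side has mean $\kappa d^2$. By A2 and (4), resampling $(r_j,e_j)$ changes the $k$th summand by at most $a_{k-j}d^2$ in $L^2$, for some $a_l\ge0$ with $\sum_la_l\le C$. By the Efron–Stein inequality, the variance is at most $d^4n^{-2}\sum_j(\sum_ka_{k-j})^2\le Cd^4/n$. ∎

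For fixed $i\ne j$, we have

$$\mathbb E_\alpha\langle b_i-\bar b,b_j-\bar b\rangle^2\le\|\mathcal C\|\operatorname{tr}\mathcal C,\qquad \operatorname{Var}_\alpha\langle b_i,\xi_0\rangle\le\|\mathcal C\||\xi_0|^2.$$

Lemmas 2 and 3 therefore imply, for all fixed $i,j\ge1$,

$$\langle b_i,b_j\rangle=s^2\big(\mathbb I(i=j)+o_P(1)\big),\qquad \langle b_i,\xi_0\rangle=O_P(s^2+s\sqrt\ell)=o_P(s\sqrt T).\tag{7}$$

## Appendix B. Proof of Theorem 1 (SDP Ellipsoid)

Fix $i$. By Lemmas 1 and 2, $\|K_i\|=o_P(1)$ and $|\eta_i|=(1+o_P(1))\sqrt T$. We may therefore work on the event that $\|K_i\|<1$ and $\eta_i\ne0$.

On the ray in a unit direction $E$, the function $f_i$ is a strictly convex quadratic that is negative at the origin. Its unique positive root $R_i(E)$ lies between $|\eta_i|/(1+\|K_i\|)$ and $|\eta_i|/(1-\|K_i\|)$. So $R_i(E)=(1+o_P(1))\sqrt T$, uniformly in $E$.

At $Z=R_i(E)E$ we have $|Z|^2=|\xi_i+K_i(Z-\xi_0)|^2$. Expanding, and using (7) and Lemma 1, gives

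$$R_i(E)^2=|\xi_i|^2+2\sqrt T\langle b_i,E\rangle+o_P(s\sqrt T)$$

uniformly in $E$. Equivalently,

$$\frac{R_i(E)^2-\mu}{\sigma}=g_i+\beta_n\Big(\frac{\langle b_i,E\rangle}{s}+o_P(1)\Big).\tag{8}$$

Since $\gamma_i=\max_ER_i(E)^2$, it follows that

$$(\gamma_i-\mu)/\sigma=g_i+\beta_n(1+o_P(1)).\tag{9}$$

The event $\Theta^*\in\hat\Upsilon_n$ is $g_0\le(\omega(\gamma)-\mu)/\sigma$. For fixed $m$, Lemma 2 and (9) give the first limit.

The squared radius of $\Upsilon_n^\circ$ is $\max_E\omega(R_1(E)^2,\dots,R_M(E)^2)$. For fixed $m$, eventually $dd_x>M$. The map $E\mapsto(\langle b_i,E\rangle/s)_{i\le M}$ then sends the unit sphere onto a solid ellipsoid. By (7), its Hausdorff distance from the unit ball is $o_P(1)$. Since $\omega$ is Lipschitz, (8) gives the second limit. The remarks on its value follow from

$$\max_{|t|\le1}\omega(y+\beta t)\ge\omega(y)+\beta/\sqrt q,\qquad \mathbb P(\zeta_0\le\omega(\zeta))=p.$$

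Finally, let $m\to\infty$. The errors in (9) have the same law for all $i$. By Markov's inequality, the fraction of indices for which they exceed any fixed tolerance is $o_P(1)$. Together with (5), this gives $(\omega(\gamma)-\mu)/\sigma\to t_p+\beta$ in probability, which proves (1). ∎

## Appendix C. Proof of Theorem 2 (Convex Hull, Fixed $m$)

**Lemma 4.** *The function $h_\tau(y)$ is continuous in $y$ and in $\tau\ge0$, and*

$$h_\tau(y)\ge\max\Big\{\omega(y),\ \min_iy_i+\tau\Big(\frac1q-\frac1M\Big)\Big\}.\tag{10}$$

*For every $\tau>0$ and $y$, there is $v\in\mathbb R^M$ such that*

$$\omega(y+u)-|u|^2/(4\tau)\le h_\tau(y)+v^{\mathrm T}u\quad\text{for all }u\in\mathbb R^M.\tag{11}$$

*Proof.* The function $\omega$ is 1-Lipschitz, and $|u|-|u|^2/(4\tau)\le\tau$. Hence $\omega\le h_\tau\le\omega+\tau$, and $h_\tau$ is 1-Lipschitz. Together with $h_\tau(y)=\tau h_1(y/\tau)$, this gives continuity.

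For (10), let $\mathcal I$ be a uniformly random $q$-subset of $\{1,\dots,M\}$, and take

$$U_i=\frac{2\tau}{q}\Big(\mathbb I(i\in\mathcal I)-\frac qM\Big).$$

This vector has mean zero. It satisfies $\omega(y+U)\ge\min_iy_i+2\tau(1/q-1/M)$ and $|U|^2/(4\tau)=\tau(1/q-1/M)$.

The left side of (11) is bounded above in $u$. Its least concave majorant is therefore finite everywhere, and by definition it equals $h_\tau(y)$ at $u=0$. Take $v$ to be a supergradient there. ∎

*Proof of Theorem 2.* Consider the Gram matrix of $\xi_0/\sqrt T,b_1/s,\dots,b_M/s$. Let $\delta_n$ be the larger of its spectral distance from $I$ and $\max_i\|K_i\|$. By (7) and Lemmas 1 and 2, $\delta_n=o_P(1)$.

For a matrix $X$, put $a(X)\doteq2\langle\xi_0,X\rangle/\sigma$ and $u_i(X)\doteq2\langle b_i,X\rangle/\sigma$. Then (6) reads

$$\frac{f_i(\xi_0+X)}{\sigma}=g_0-g_i+a(X)-u_i(X)+\frac{|X|^2-|K_iX|^2}{\sigma}.\tag{12}$$

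Fix $(y_0,y)\in\mathbb R^{1+M}$. Call an outcome *$\epsilon$-close* if $\delta_n<\epsilon$ and $|g_i-y_i|<\epsilon$ for $i=0,\dots,M$.

*Inclusion.* Let $\tau'$ be finite with $0<\tau'\le\tau$, and suppose $y_0<h_{\tau'}(y)$. Choose a zero-mean $U$ with finitely many values such that

$$h\doteq\mathbb E\big[\omega(y+U)-|U|^2/(4\tau')\big]>y_0.$$

For each value of $U$, let $X_U$ be the least-norm solution of

$$u(X_U)=U,\qquad a(X_U)=\omega(y+U)-|U|^2/(4\tau')-h.$$

The solution is linear in the right sides, which have mean zero. So $\xi_0$ is a convex combination of the points $\xi_0+X_U$. The bound on the Gram matrix gives

$$\frac{|X_U|^2}{\sigma}\le\frac1{1-\delta_n}\Big(\frac{\sigma\,a(X_U)^2}{4T}+\frac{|U|^2}{4\tau_n}\Big).$$

At least $q$ indices satisfy $y_i+U_i\ge\omega(y+U)$. For these, on an $\epsilon$-close outcome, (12) is at most $y_0-h+O(\epsilon)+o(1)$. This is negative for small $\epsilon$ and large $n$. Then all points $\xi_0+X_U$ lie in $\Upsilon_n$, and $\Theta^*\in\operatorname{conv}\Upsilon_n$.

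*Exclusion.* Suppose $\tau<\infty$ and $y_0>h_\tau(y)$. Choose $\tau'>\tau$ with $y_0>h_{\tau'}(y)$, and take $v$ from (11) for $\tau'$. For every $X$, we have $|u(X)|^2\le4\tau_n(1+\delta_n)|X|^2/\sigma$. On $\epsilon$-close outcomes, for small $\epsilon$ and large $n$, the last term of (12) is therefore at least $|u(X)|^2/(4\tau')$.

If $\xi_0+X\in\Upsilon_n$, then (12) is nonpositive for $q$ indices. Hence

$$g_0+a(X)\le\omega(g+u(X))-|u(X)|^2/(4\tau').$$

By (11), and decreasing $\epsilon$ if necessary,

$$a(X)-v^{\mathrm T}u(X)\le h_{\tau'}(y)-y_0+2\epsilon<0.$$

This defines a half-space that contains $\Upsilon_n$ but not $\xi_0$. So $\Theta^*\notin\operatorname{conv}\Upsilon_n$.

*Conclusion.* Cover any compact subset of $\{y_0<h_{\tau'}(y)\}$, or of $\{y_0>h_\tau(y)\}$, by finitely many of these neighborhoods. By Lemma 2, the lower limit of the coverage is at least $\mathbb P(\zeta_0<h_{\tau'}(\zeta))$ for every finite $\tau'\in(0,\tau]$. For $\tau<\infty$, the upper limit is at most $\mathbb P(\zeta_0\le h_\tau(\zeta))$.

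For $0<\tau<\infty$, take $\tau'=\tau$. For $\tau=0$, the upper bound equals $p$, and the coverage is always at least $p$. Since $p>1/2$, we have $q<M$. For $\tau=\infty$, let $\tau'\to\infty$ and use (10). Finally, for $\tau>0$, (10) gives $h_\tau\ge\omega$ everywhere and $h_\tau>\omega$ near the origin, so the limit exceeds $p$. ∎

## Appendix D. Proof of Theorem 3 (Convex Hull, Arbitrary $m$)

Since $1\le\kappa\le C$, the condition of the theorem is $\tau_n/M\to0$. Passing to subsequences and using Theorem 2, we may assume that $m\to\infty$ and that $\tau_n/M$ has a limit in $[0,\infty]$.

**Exactness when $\tau_n/M\to0$.** We use a symmetrization step modelled on median-of-means estimation [17]. Let

$$\theta\doteq\sup_{|X|\le1}\frac1M\sum_{i=1}^M|\langle b_i-\bar b,X\rangle|.$$

Each summand has conditional mean at most $\|\mathcal C\|^{1/2}$. Symmetrization and contraction give

$$\mathbb E_\alpha\theta\le\|\mathcal C\|^{1/2}+4(\operatorname{tr}\mathcal C/M)^{1/2}.$$

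By Lemma 3, $\theta^2/\sigma=o_P(1)+O_P(\tau_n/M)=o_P(1)$.

Fix $\epsilon>0$. Call $i$ *good* if $g_i\le t_p+\epsilon$ and $\|K_i\|^2\le1/2$. By (5) and Lemma 1, the fraction of other indices tends in probability to $1-\mathsf N(t_p+\epsilon)<1-p$. So there is $\delta>0$ such that, with probability tending to one, every set of $q$ indices contains at least $\delta M$ good ones.

On this event, let $\xi_0+X\in\Upsilon_n$. Averaging (6) over the good indices with $f_i\le0$ gives

$$2\langle\xi_0-\bar b,X\rangle\le\sigma(t_p+\epsilon-g_0)+\frac{2\theta|X|}{\delta}-\frac{|X|^2}{2}\le\sigma(t_p+\epsilon-g_0)+\frac{2\theta^2}{\delta^2}.$$

If $g_0>t_p+2\epsilon$, the right side is negative, except on an event of probability $o(1)$. Then $\Upsilon_n$ lies in a half-space that excludes $\xi_0$. The upper limit of the coverage is thus at most $\mathsf N(t_p+2\epsilon)$. Let $\epsilon\to0$.

**Overcoverage when $\tau_n/M\ge c>0$ for large $n$.** We exhibit $\xi_0$ as the midpoint of two points of $\Upsilon_n$. Fix $t\in\mathbb R$ and $\Delta>0$ with

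$$\mathsf N(t)+\mathsf N(t-\Delta)<2p.\tag{13}$$

Let $b_i^\perp$ be the projection of $b_i-\bar b$ onto the orthogonal complement of $\xi_0-\bar b$. Given the data, these matrices are centered and i.i.d., and their covariance has norm at most $\|\mathcal C\|$ and trace at most $\operatorname{tr}\mathcal C$. Also, $\mathbb E_\alpha|b_1-b_1^\perp|^2\le|\bar b|^2+\|\mathcal C\|$. Lemma 3 therefore gives $\mathbb E_\alpha\big||b_1^\perp|^2-s^2\big|=o_P(s^2)$.

Take auxiliary independent random signs $\epsilon_i$, over which $\mathbb E_\alpha$ also averages. Set

$$U_i\doteq\Delta\,\epsilon_i\,\mathbb I(t-\Delta\le g_i<t),\qquad X\doteq\frac1{2\tau_n}\sum_iU_ib_i^\perp,\qquad u_i\doteq\frac1{s^2}\sum_jU_j\langle b_i^\perp,b_j^\perp\rangle.$$

Since $X$ is orthogonal to $\xi_0-\bar b$, identity (6) gives

$$\frac{f_i(\xi_0+X)}{\sigma}\le g_0-g_i-u_i+\frac{|X|^2}{\sigma},\qquad \frac{|X|^2}{\sigma}=\frac1{4\tau_n}\sum_iU_iu_i.\tag{14}$$

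The auxiliary signs make the terms of $u_1$ orthogonal. Hence

$$\mathbb E_\alpha|u_1-U_1|\le\frac{\Delta}{s^2}\Big(\mathbb E_\alpha\big||b_1^\perp|^2-s^2\big|+\sqrt{M\|\mathcal C\|\operatorname{tr}\mathcal C}\Big)=o_P\big(1+\sqrt{M/\tau_n}\big)=o_P(1).$$

It follows that $M^{-1}\sum_i|u_i-U_i|=o_P(1)$. By (5), and since $\mathsf N(t)-\mathsf N(t-\Delta)\le\Delta$,

$$|X|^2/\sigma\le\Delta^3/(4c)+o_P(1).$$

The fraction of indices with $g_i+U_i\ge t$ tends in probability to $1-\frac12(\mathsf N(t)+\mathsf N(t-\Delta))$, which exceeds $1-p$ by (13). For every $\epsilon>0$, with probability tending to one, at least $q$ indices therefore have $g_i+u_i\ge t-\epsilon$.

By (14), outside an event of probability $o(1)$, the inequality $g_0<t-\Delta^3/(4c)-2\epsilon$ implies $\xi_0+X\in\Upsilon_n$. Reversing all auxiliary signs gives the same statement for $\xi_0-X$. Consequently,

$$\liminf_n\mathbb P(\Theta^*\in\operatorname{conv}\Upsilon_n)\ge\mathsf N\big(t-\Delta^3/(4c)\big).\tag{15}$$

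Take $t=t_p+\Delta/3$. The left side of (13) is then $2p-\mathsf N'(t_p)\Delta/3+O(\Delta^2)$. For small $\Delta$, condition (13) holds and the bound (15) exceeds $p$.

If $\tau_n/M\to\infty$, take any $t>0$ and $\Delta=2t$. Then (13) reads $1<2p$. Letting $c\to\infty$ and then $t\to\infty$ in (15) shows that the coverage tends to one. ∎

## Appendix E. Proof of Theorem 4 (Corrected Ellipsoid)

**Inclusion.** Suppose $f_i(Z)\le0$ and $\|K_i\|<1$. The triangle inequality gives $|Z|\le|\eta_i|/(1-\|K_i\|)$; related radius bounds appear in [7, 9]. Moreover,

$$2\langle c_i,Z\rangle=2\langle c_i,\Pi Z\rangle\le\lambda|\Pi Z|^2+|c_i|^2/\lambda.$$

Therefore

$$|Z|^2\le|\eta_i|^2+2\langle c_i,Z\rangle+\|K_i\|^2|Z|^2\le\lambda|\Pi Z|^2+\tilde\gamma_i.$$

The resulting inequality is trivial if $\|K_i\|\ge1$. For $Z\in\Upsilon_n$ it holds for at least $q$ indices, so $Z\in\tilde\Upsilon_n$.

**Coverage.** We have $\eta_i=\xi_i-K_i\xi_0$ and $c_i=b_i-K_i^{\mathrm T}K_i\xi_0$. By Lemmas 1 and 2, $|c_i-b_i|=O_P(\rho\sqrt T)=o_P(s)$. By (7), the Gram matrix of the $c_i/s$ tends to $I$ in probability, and $\langle c_i,\xi_0\rangle=O_P(s^2+s\sqrt\ell)$. It follows that

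$$|\Pi\xi_0|^2=O_P(s^2+\ell),\qquad \tilde\gamma_i=|\xi_i|^2+O_P\big(s^2/\lambda+s\sqrt\ell\big).\tag{16}$$

Since $s\sqrt\ell\le s^2/\lambda+\lambda\ell$, the event $\Theta^*\in\tilde\Upsilon_n$ has the form

$$g_0\le\omega(g)+O_P\big(\tau_n/\lambda+\lambda\ell/\sigma\big).$$

By the choice of $\lambda$ and (2),

$$\tau_n/\lambda+\lambda\ell/\sigma\le2\tau_n+C\sqrt{d\nu/n}+o(1).$$

As $\nu\le d$, we have $d\nu/n\le\sqrt2\,\tau_n$. Thus, if $\tau_n\to0$, the error is $o_P(1)$, and Lemma 2 shows that the coverage tends to $p$. The converse follows from Theorem 3, because $\tilde\Upsilon_n$ is convex and contains $\Upsilon_n$.

**Volume.** We have $s^2/\lambda\le2s^2+s\sqrt{\kappa T/d}$ and $\ell=o(T)$. So the error in the expression for $\tilde\gamma_i$ in (16) is $o_P(s\sqrt T)$. Comparison with (9) gives

$$\omega(\gamma)/\omega(\tilde\gamma)=1+(2+o_P(1))\sqrt{\kappa\rho}.$$

Finally,

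$$\log\frac{\operatorname{vol}\hat\Upsilon_n}{\operatorname{vol}\tilde\Upsilon_n}=\frac{dd_x}{2}\log\frac{\omega(\gamma)}{\omega(\tilde\gamma)}+\frac{\operatorname{rank}\Pi}{2}\log(1-\lambda).$$

The first term is $(1+o_P(1))\,dd_x\sqrt{\kappa\rho}$. The second is $O(d/\sqrt n)=o(dd_x\sqrt\rho)$, which completes the proof. ∎
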